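# Memory Multiplies Matrix-Valued Correction: Tight Complexity of Multiplier Rules for Ill-Conditioned Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A penalty term and one step of dual optimism act on a primal gradient method in the same way, even when their gains are matrices. We determine how much such corrections can do against ill-conditioned constraints. Consider linear multiplier rules that remember $r$ past residuals and whose gains are polynomials of degree less than $d$ in the Gram matrix of the constraint Jacobian. On nonconvex problems with nonlinear equality constraints and Jacobian condition number $K$, the best such rule needs
$$\Theta\Big(\max\Big\{1,\ \frac Kd,\ \frac{K^2}{rd^2}\Big\}\,\frac{L\Delta}{\varepsilon^2}\Big)$$
iterations to reach an $\varepsilon$-KKT point. Here $L$ measures smoothness and $\Delta$ is the initial objective gap. Thus scalar augmented Lagrangian, optimistic and PID rules with constant gains all pay a factor $K^2$. One moving average of the residual lowers this factor to $K$, without matrix gains, linear solves or inner loops. The same scalar rule attains this bound for nonconvex inequality constraints.

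## 1 Introduction

Many constrained problems are solved by taking gradient steps on the Lagrangian while a separate rule sets the multipliers. The primal step is left alone, so the multiplier rule must cope with the geometry of the constraints. Common choices are the augmented Lagrangian [3], dual optimism, and PID control [4, 5].

These choices are closely related. Ramirez and Lacoste-Julien [2] showed that scalar optimism reproduces the primal iterates of scalar augmentation. Zhao [1] extended the identity to matrices and used it to design a correction for ill-conditioned constraints. That design is local, uses the Hessian of the Lagrangian, and assumes a Jacobian of full column rank. Its correction grows with the condition number, and its experiments deteriorate accordingly.

This leaves the underlying question open: what is the best dependence on conditioning that a multiplier rule can achieve, and does it take a matrix to achieve it?

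We answer this question with matching upper and lower bounds. A rule has two resources: the length $r$ of its memory and the degree $d$ of its matrix gains. For $d\le K$, the optimal total work depends on them only through the product $rd$. In particular, enough memory makes matrix gains unnecessary.

The upper bound also goes beyond the guarantees we know for nonlinear constraints. Existing $O(\varepsilon^{-2})$ bounds for augmented Lagrangian methods use a linear solve or a convex subproblem in each iteration [8, 9, 15]. Explicit single-loop methods reach $O(\varepsilon^{-5/2})$ on a broader composite class [10]. Under a linear independence condition, we obtain $O(KL\Delta/\varepsilon^2)$ with one Lagrangian gradient per iteration. This is the order of the lower bound for linear-span first-order methods with affine constraints [6, 7].

**Contributions.**

- We prove a step-size limit for every rule with memory $r$ and degree $d$. For finite $r$, it persists when the gains are tuned to the instance.
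- We give a closed-form, Hessian-free rule that attains the limit for all $r$ and $d$, up to an absolute constant.
- We prove its convergence from any feasible start on nonconvex problems, without assuming bounded multipliers. With scalar gains, the proof covers inequality constraints and needs no strict complementarity.

**Notation.** Norms are Euclidean or spectral, and $A^\dagger$ is the pseudoinverse. We write $\mathcal L(x,\mu)=f(x)+\mu^\top h(x)$, $h_t=h(x_t)$ and $B_t=J_h(x_t)$, where $J_h$ is the Jacobian. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## 2 Dual Memory Helps with Ill-Conditioned Constraints

Take $f(x)=-\frac L2\|x\|^2$ on $\mathbb R^2$ and $h(x)=\operatorname{diag}(S,\sigma)x$, with $K=S/\sigma>1$. Use a primal step $\eta$, a dual step $\eta_{\rm d}$, and a scalar correction $\omega$ split in any way between penalty and optimism. The coordinate $y$ with constraint coefficient $b$ obeys
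$$y_{t+1}-y_t=(1+\eta L-\eta\omega b^2)(y_t-y_{t-1})-\eta\eta_{\rm d}b^2y_t .$$
The product of the two characteristic roots is $1+\eta L-\eta\omega b^2$. Stability therefore requires $\omega\sigma^2>L$ and $\eta\omega S^2<2+\eta L$, which force $\eta L<2/(K^2-1)$.

Now compare $h_t$ with an average $\bar h_t$ of about $\ell$ recent residuals instead of with $h_{t-1}$. On a slow mode, $h_t-\bar h_t$ is about $\ell(h_t-h_{t-1})$. On a fast mode, it stays of the order of the residual itself. Informally, averaging applies a large penalty to the weak direction and a small one to the strong direction, as a matrix would.

Theorem 4 below makes this precise. For equality constraints, one of its instances is
$$\begin{aligned}
\bar h_t&=(1-1/\ell)\,\bar h_{t-1}+h_t/\ell,\\
\mu_{t+1}&=\mu_t+\frac{2h_t-\bar h_t}{100\,\eta S^2},\\
x_{t+1}&=x_t-\eta\nabla_x\mathcal L(x_t,\,2\mu_{t+1}-\mu_t).
\end{aligned}\tag{AVG}$$
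With $\ell=\lfloor K\rfloor$, this rule supports a step $\eta\asymp1/(LK)$.

## 3 The Trade-off between Memory and Matrix-Valued Correction

**Problem class.** We consider
$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad h_i(x)=0\ \ (i\in\mathcal E),\qquad h_i(x)\le0\ \ (i\in\mathcal I),$$
with continuously differentiable data. The map $[\cdot]_+$ replaces negative entries with indices in $\mathcal I$ by zero and leaves all other entries unchanged.

Fix positive constants $L,G,\Delta$ and $\sigma\le S$, with $G^2\le L\Delta$. Put $K=S/\sigma$ and $\rho=G/L$. Define
$$\mathcal F=\{x:\|[h(x)]_+\|\le\sigma\rho\},\qquad \mathcal U=\{x:\operatorname{dist}(x,\mathcal F)\le\rho\},$$
and the sets of nearly active constraints
$$\mathcal A_\tau(x)=\mathcal E\cup\{i\in\mathcal I:\ h_i(x')\ge-\sigma\rho\text{ for some }\|x'-x\|\le\tau\}.$$
The class $\mathcal P$ consists of the problems and starting points with the following properties.

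- **(A1)** On $\mathcal U$, $\nabla f$ is $L$-Lipschitz and $J_h$ is $(\sigma/\rho)$-Lipschitz.
- **(A2)** For $x\in\mathcal U$, we have $\|\nabla f(x)\|\le G$ and $\|J_h(x)\|\le S$. Moreover, $\|J_h(x)^\top\mu\|\ge\sigma\|\mu\|$ for all $\mu$ supported on $\mathcal A_\rho(x)$.
- **(A3)** The point $x_0$ is feasible, and $f(x_0)-\inf_{\mathcal U}f\le\Delta$.

Thus $L$ is the smoothness scale of the Lagrangian at multipliers of the natural size $G/\sigma$. A $C^2$ problem lies in such a class if its active constraint gradients are independent at every feasible point and $\|[h]_+\|$ has a compact sublevel set at some positive level.

Call $(\mu,s)$ a *complementary pair* if $s_i=0$ on $\mathcal E$, and $\mu_i,s_i\ge0$ with $\mu_is_i=0$ on $\mathcal I$. The KKT residual is
$$\operatorname{res}(x)=\inf_{(\mu,s)\text{ complementary}}\max\Big\{\|\nabla_x\mathcal L(x,\mu)\|,\ \frac LS\|h(x)+s\|\Big\}.$$
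An $\varepsilon$-KKT point is a point with $\operatorname{res}(x)\le\varepsilon$.

**Multiplier rules.** A rule chooses a constant step $\eta>0$ and multipliers $\nu_t$, and runs
$$x_{t+1}=x_t-\eta\nabla_x\mathcal L(x_t,\nu_{t+1}).$$
It has *type* $(r,d)$ if, on affine equality constraints with Jacobian $B$, it reduces to
$$\nu_{t+1}=\nu_t+\sum_{j=0}^r\Omega_jh_{t-j},\qquad \nu_0=0,\quad h_j=0\ \ (j<0),\tag{1}$$
where each $\Omega_j$ is a real polynomial in $BB^\top$ of degree less than $d$. The coefficients may depend on the class constants and on the target accuracy. For $r=\infty$, they may also depend on $t$.

The case $d=1$ means scalar gains. In general, Horner's scheme evaluates (1) with $2(d-1)$ products by $B$ or $B^\top$. By the change of variables in [1, 2], a penalty matrix $M$ adds $M$ to $\Omega_0$ and $-M$ to $\Omega_1$. Hence (1) includes augmented and hybrid rules with polynomial gains.

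**Theorem 1 (Memory–degree trade-off).** *Let $r\in\{1,2,\dots,\infty\}$, $d\in\{1,2,\dots\}$ and $0<\varepsilon\le G/2$. Put*
$$\Gamma=\max\Big\{1,\ \frac Kd,\ \frac{K^2}{rd^2}\Big\}.$$

*(a) There is a rule of type $(r,d)$, independent of $\varepsilon$, with $\eta\asymp1/(L\Gamma)$ and*
$$\sum_{t\ge0}\operatorname{res}(x_t)^2\le C\,\Gamma L\Delta$$
*on every equality-constrained problem in $\mathcal P$. For $d=1$, this holds on all of $\mathcal P$. In particular, at most $C\Gamma L\Delta/\varepsilon^2$ iterates fail to be $\varepsilon$-KKT points.*

*(b) Suppose that a rule of type $(r,d)$ has $\operatorname{res}(x_t)\to0$ on every problem in $\mathcal P$ with affine equality constraints. Then $\eta\le C/(L\Gamma)$. On one such problem, $\operatorname{res}(x_t)>\varepsilon$ for all $t\le c\,\Gamma L\Delta/\varepsilon^2$.*

Part (b) is proved in Section 4 and part (a) in Section 5.

**Implication.** The main special cases are as follows.

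| Family of rules | Type | Optimal factor $\Gamma$ |
|---|---|---|
| Scalar augmentation, optimism, PI, PID | $(1,1)$, $(2,1)$ | $\asymp K^2$ |
| Scalar gains, window of length $r$ | $(r,1)$ | $\max\{K,K^2/r\}$ |
| Matrix gains, one step of memory | $(1,d)$ | $\max\{1,K^2/d^2\}$ |
| Unrestricted memory | $(\infty,d)$ | $\max\{1,K/d\}$ |

If an iteration costs $d$ units, the total work is proportional to
$$d\,\Gamma=\max\{d,\ K,\ K^2/(rd)\}.$$
Penalty and optimism add [1], whereas memory and degree multiply. For $d\le K$, the work has its smallest order $K$ exactly when $rd$ is at least of order $K$.

## 4 Step-Size Limits for Every Rule

On a quadratic problem, the characteristic polynomial of a rule is a polynomial in two variables: the delay $w$ and the squared singular value $s$. Memory bounds its degree in $w$, and the gains bound its degree in $s$. At $s=0$ the rule has no effect, so negative curvature produces an unstable root. The following lemma limits how quickly this instability can disappear as $s$ grows.

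**Lemma 2 (Stable polynomials of bounded bidegree).** *Let $a>1$, $0<\theta\le1/4$ and $N\ge2$. Let $\chi(w,s)$ be a polynomial of degree at most $N$ in $w$ and at most $d$ in $s$, with*
$$\chi(0,s)=1,\qquad\chi(w,0)=(1-w)(1-aw).$$
*Suppose that $\chi(w,s)\ne0$ whenever $|w|<1$ and $s\in[\theta,1]$. Then*
$$\log a\le C\min\{d\sqrt\theta,\ Nd^2\theta\}.$$

*Proof.* **Step 1: total instability.** For complex $s$, let $\mathsf m(s)$ be the mean of $\log|\chi(w,s)|$ over $|w|=1$. This function is subharmonic and is at most $d\log|s|+O(1)$ at infinity. By Jensen's formula, it vanishes on $[\theta,1]$, and $\mathsf m(0)=\log a$.

The maximum principle gives $\mathsf m\le d\,\mathsf g$, where $\mathsf g$ is the Green function of $\mathbb C\setminus[\theta,1]$ with pole at infinity. With $\zeta=(2s-1-\theta)/(1-\theta)$, we have
$$\cosh\mathsf g=\tfrac12(|\zeta+1|+|\zeta-1|)\le1+|\zeta+1|.$$
Therefore
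$$\mathsf m(s)\le3d\sqrt{|s|+\theta}.\tag{2}$$
Taking $s=0$ proves the first bound.

Put $R=(Nd)^{-2}$ and $\tau=1/(8N)$, and let $c_1\le1$ be a small absolute constant. If $\theta\ge c_1R$, the first bound implies the second. We may thus assume $\theta<c_1R$. For small $c_1$, the first bound then gives $1-1/a\le\tau/4$.

**Step 2: a pointwise estimate inside the disc.** Let $H(w,s)=\chi(w,s)/\chi(w,0)$. For $|w|\le1-\tau/2$, factor $H(w,s)=\prod_k(1-s/s_k(w))$, and set
$$U(w)=\max_{|s|\le R}\log|H(w,s)|.$$
The function $U$ is continuous, nonnegative and subharmonic. Integration by parts gives
$$U(w)\le\sum_k\log\Big(1+\frac R{|s_k(w)|}\Big)=\int_0^\infty\sum_k\log^+\frac{v}{|s_k(w)|}\ \frac{R\,\mathrm dv}{(v+R)^2}.$$
By Jensen's formula, the sum under the integral is the mean of $\log|H(w,s)|$ over $|s|=v$.

Average over the circle $|w|=1-\tau/2$. On this circle, $\log|\chi(w,0)|$ has mean zero and $\log|\chi(w,s)|$ has mean at most $\mathsf m(s)$. By (2), the mean of $U$ is at most
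$$\int_0^\infty\frac{3dR\,\mathrm dv}{(v+R)^{3/2}}=6d\sqrt R=\frac6N.$$
The Poisson kernel is at most $4/\tau$ at points with $|w|\le1-\tau$, so $U\le192$ there. Since $H(w,0)=1$, Schwarz's lemma in the variable $s$ yields
$$|H(w,\theta)-1|\le C\theta/R\qquad(|w|\le1-\tau).\tag{3}$$

**Step 3: continuation around $w=1$.** Let $Q(w)=\chi(w,\theta)-\chi(w,0)$ and $w_*=1-2\tau$. On $|w|=1-\tau$, both $|w-1|$ and $|w-1/a|$ are at most $3|w-w_*|$. By (3), the function
$$\frac{Q(w)}{w^{N-2}(w-w_*)^2}$$
is bounded by $C\theta/R$ on that circle. Because $\deg Q\le N$, it is holomorphic outside the circle, including at infinity. The same bound therefore holds for all $|w|\ge1-\tau$.

On $|w-1|=\tau$, we have $|w|^{N-2}\le C$, $|w-w_*|\le3\tau$ and $|\chi(w,0)|\ge\frac34\tau^2$. Hence $|H(w,\theta)-1|\le C\theta/R\le1/2$ there, provided $c_1$ is small.

**Step 4: the roots near $w=1$.** Let $w_i$ be the zeros of $\chi(\cdot,\theta)$ in $|w-1|<\tau$. The zeros of $\chi(\cdot,0)$ in this disc are $1$ and $1/a$. The residue theorem and integration by parts give
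$$\sum_i\log w_i+\log a=-\frac1{2\pi\mathrm i}\oint_{|w-1|=\tau}\log H(w,\theta)\,\frac{\mathrm dw}w .$$
By hypothesis, every $|w_i|\ge1$. Taking real parts gives $\log a\le C\tau\theta/R\le CNd^2\theta$. ∎

*Proof of Theorem 1(b).* We use $x=(y,z)\in\mathbb R^2$, $x_0=0$ and $h(x)=by$ with $b\in[\sigma,S]$. Then $\mathcal U\subseteq\{|y|\le2\rho\}$. Since $G^2\le L\Delta$ and $\varepsilon\le G/2$, each objective below gives a problem in $\mathcal P$. No rule affects the coordinate $z$.

**Step 1: $\eta L\le2$.** Let $f=\varphi(z-z_*)$, where $z_*\in(0,\rho)$ and $\varphi'(z)$ is $Lz$ clipped to $[-G,G]$. Suppose that $\eta L>2$. The map $z\mapsto z-\eta\varphi'(z)$ is piecewise affine with nonzero slopes, so only countably many orbits hit $0$. No other orbit converges to $0$, because $|1-\eta L|>1$. Thus $\operatorname{res}(x_t)\not\to0$ for some $z_*$, a contradiction.

This proves the step-size bound when $K<2$. From now on, let $\theta=K^{-2}\le1/4$.

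**Step 2: the constrained coordinate.** Let $f=Gy/4-Ly^2/16$, $a=1+\eta L/8$ and $s=b^2/S^2\in[\theta,1]$. Step 1 gives $\eta L\le16\log a$. We have $y_0=0$, $y_1=-\eta G/4$, and for $t\ge1$,
$$y_{t+1}-y_t=a(y_t-y_{t-1})-\sum_jq_j(s)\,y_{t-j}.$$
Here $q_j=\eta b^2\Omega_j$ is a polynomial in $s$ of degree at most $d$, with $q_j(0)=0$. By assumption, $(y_t)$ is bounded for each $s\in[\theta,1]$.

Suppose first that $r<\infty$. Then $\chi(w,s)\sum_ty_tw^t=y_1w$, where
$$\chi(w,s)=(1-w)(1-aw)+\sum_{j=0}^rq_j(s)w^{j+1}.$$
The series converges for $|w|<1$, so $\chi$ has no zero there. Lemma 2 with $N=r+1$ gives $\eta L\le C\min\{d/K,\ rd^2/K^2\}$.

Suppose next that $r=\infty$. Each $y_t$ is a polynomial in $s$ of degree at most $td$, and $|y_t(0)|\ge|y_1|a^{t-1}$ for $t\ge1$. For some $M$, the set $\{s\in[\theta,1]:\sup_t|y_t(s)|\le M\}$ has measure at least $1-2\theta$.

We apply the Remez inequality [12, Theorem 5.1.1]. It states that a real polynomial of degree at most $k$, bounded by $M$ on a subset of $[0,1]$ of measure $\lambda$, is bounded on $[0,1]$ by $M\,T_k(2/\lambda-1)$. Here $T_k$ is the Chebyshev polynomial. Therefore
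$$|y_1|a^{t-1}\le M\,T_{td}(1+8\theta)\le Me^{4td/K},$$
and $\log a\le4d/K$. In both cases, $\eta\le C/(L\Gamma)$.

**Step 3: slow progress.** Let $f$ depend only on $z$. Its derivative is $-2\varepsilon$ for $z\le\Delta/(4\varepsilon)$, then rises with slope $L$ to $0$ and stays there. For $t\le\Delta/(8\eta\varepsilon^2)$, we have $z_t=2\varepsilon\eta t$ and $\operatorname{res}(x_t)\ge2\varepsilon$. ∎

**Tuning to the instance does not help.** Fix $r<\infty$, $d$ and $K\ge2$, and restrict $\eta L$ to $[2C/\Gamma,2]$, with $C$ as in Theorem 1(b). For each $s$, the parameters $(\eta,q_0,\dots,q_r)$ for which $\chi(\cdot,s)$ has no zero in the open disc form a closed set. Such polynomials have bounded coefficients, so the sets for $d$ distinct values of $s$ have compact intersection. By Lemma 2, the intersection over all $s\in[\theta,1]$ is empty. Hence it is already empty for finitely many values $s_i=b_i^2/S^2$, $1\le i\le k$. On the single problem
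$$f(y)=\frac{G}{4\sqrt k}\mathbf 1^\top y-\frac L{16}\|y\|^2,\qquad h(y)=\operatorname{diag}(b_1,\dots,b_k)\,y,$$
every rule of type $(r,d)$ with a step in this range has unbounded iterates.

## 5 Closed-Form Averaged Correction Design

The matching rule has three ingredients: a polynomial gain, an average of past residuals, and the multiplier extrapolation of Chambolle and Pock [11].

**Gain.** For an integer $1\le d\le K$, put $k=d+1$. Define an even polynomial $q$ and a polynomial $p$ of degree $d-1$ by
$$q(\sin\phi)=1-\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^2,\qquad p(s)=\frac{q\big(\sqrt s/(2S)\big)}{25\,s}.$$
Let $P(B)=p(BB^\top)$. For $d=1$, $p$ is the constant $1/(100S^2)$. The next lemma is proved in Appendix B.

**Lemma 3 (Gain estimates).** *There is an absolute constant $C_1\ge1$ such that the following hold with $\kappa=C_1K/d$, whenever $\|B\|,\|B'\|\le S$.*

- *(G1) $cS^{-2}I\preceq P(B)\preceq Cd^2S^{-2}I\preceq C\sigma^{-2}I$, and $\|P(B)^{1/2}B\|\le1/5$.*
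- *(G2) $s\,p(s)\ge\kappa^{-2}$ for $s\in[\sigma^2,S^2]$.*
- *(G3) $P(B')\preceq\exp(C\|B'-B\|/\sigma)\,P(B)$.*

**Memory.** For an integer $1\le\ell\le\kappa$, choose nonnegative weights with
$$\sum_{j\ge0}\pi_j=1,\qquad\pi_0\le\frac2\ell,\qquad\pi_j-\pi_{j+1}\ge\frac{\pi_j}\ell.\tag{4}$$
The triangular weights $\pi_j=2\max\{\ell-j,0\}/(\ell(\ell+1))$ satisfy (4) and give a finite window. The geometric weights $\pi_j=\ell^{-1}(1-1/\ell)^j$ also satisfy (4), and need only one stored vector.

> **Algorithm 1. Averaged optimistic correction**
>
> Start with $\mu_0=0$ and $e_j=0$ for $j<0$. For $t=0,1,\dots$:
>
> 1. $P_t\gets P(B_t)$
> 2. $z_t\gets\mu_t+P_t\big((2-\pi_0)h_t/\eta-\sum_{j\ge1}\pi_je_{t-j}\big)$
> 3. $\mu_{t+1}\gets[z_t]_+$
> 4. $e_t\gets h_t/\eta+P_t^{-1}(\mu_{t+1}-z_t)/(2-\pi_0)$
> 5. $x_{t+1}\gets x_t-\eta\nabla_x\mathcal L(x_t,\,2\mu_{t+1}-\mu_t)$

No linear system is solved. For equality constraints, the second term in line 4 vanishes. With inequalities we take $d=1$, so $P_t$ is a constant scalar. For equality constraints, $d=1$ and geometric weights, the algorithm is (AVG).

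The following guarantee is proved in Appendix C.

**Theorem 4 (Convergence of the averaged rule).** *There is an absolute constant $c_0>0$ with the following property. Consider a problem in $\mathcal P$, and take $d=1$ if $\mathcal I\ne\emptyset$. Let $\gamma=\ell/\kappa^2$ and $0<\eta\le c_0\gamma/L$. Then Algorithm 1 satisfies $x_t\in\mathcal U$ and $\|\mu_t\|\le29G/\sigma$ for all $t$, and*
$$\sum_{t\ge0}\operatorname{res}(x_t)^2\le\frac{C\Delta}\eta.$$

*Proof of Theorem 1(a).* Replace $d$ by $\min\{d,\lfloor K\rfloor\}$. Take triangular weights with $\ell=\min\{r,\lfloor\kappa\rfloor\}$, and let $\eta=c_0\gamma/L$. On affine equality constraints, $\mu_{t+1}-\mu_t$ is $P(B)$ times a fixed linear combination of $h_t,\dots,h_{t-\ell+1}$. Hence $\nu_{t+1}=2\mu_{t+1}-\mu_t$ satisfies (1) with memory $\ell\le r$. Finally, $1/\gamma\asymp\max\{\kappa,\kappa^2/r\}\asymp\Gamma$, and Theorem 4 applies. ∎

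**Implication.** At $\eta=c_0\gamma/L$, (G1) shows that the gain $P_t/\eta$ has norm at most $CL/(\ell\sigma^2)$. The cancellation matrix of [1] can have norm of order $L/\sigma^2$. Memory therefore reduces the size of the gain by the same factor $\ell$ by which it enlarges the step.

## 6 Conclusion

We determined the cost of ill-conditioning for linear multiplier rules as a function of their memory and the degree of their gains. Scalar augmentation, optimism and PID control with constant gains are a factor $K$ away from the best scalar rule. A single moving average closes this gap, including for nonlinear inequality constraints. Polynomial matrix gains save iterations, but they save no total work once the memory is long enough.

The upper bound assumes a feasible start, independent nearly active gradients, and exact evaluations. The finite-memory lower bound concerns time-invariant gains that are polynomials in $BB^\top$. We have not optimized the absolute constants. Degenerate constraints, stochastic evaluations and automatic selection of $\ell$ remain to be studied.

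## References

1. J. Zhao. Matrix-valued optimism is matrix-valued augmentation: additive hybrid designs for constrained optimization. arXiv:2605.06141, 2026.
2. J. Ramirez and S. Lacoste-Julien. Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise. arXiv:2509.22500, 2025.
3. M. R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.*, 1969.
4. A. Stooke, J. Achiam and P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. *ICML*, 2020.
5. M. Sohrabi, J. Ramirez, T. H. Zhang, S. Lacoste-Julien and J. Gallego-Posada. On PI controllers for updating Lagrange multipliers in constrained optimization. *ICML*, 2024.
6. H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. *IEEE Trans. Signal Process.*, 2019.
7. W. Liu, Q. Lin and Y. Xu. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770, 2025.
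8. B. Liu, K. Deng, Z. Wang and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.
9. L. Zhu and J. Li. Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity. arXiv:2607.08954, 2026.
10. L. Li, K. Deng, J. Hu and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934, 2026.
11. A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
12. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
13. A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Math. Surveys*, 2016.
14. C. M. Dafermos. Asymptotic stability in viscoelasticity. *Arch. Ration. Mech. Anal.*, 1970.
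15. F. Goyens, A. Eftekhari and N. Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. *J. Optim. Theory Appl.*, 2024.
16. V. Centorrino, R. Hoteit, E. C. Balta and J. Lygeros. SPPID: saddle-point PID for constrained optimization. arXiv:2609.31086, 2026.
17. M. Zhang, Z. Xu and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973, 2026.
18. A. Salim, L. Condat, D. Kovalev and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.
19. Z. Song, L. Shi, S. Pu and M. Yan. Optimal gradient tracking for decentralized optimization. *Math. Program.*, 2024.
20. Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
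21. W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.
22. D. Dmitrishin and A. Khamitova. Methods of harmonic analysis in nonlinear dynamics. *C. R. Math.*, 2013.
23. I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

## A Additional Related Work

**Multiplier control.** Exponential averaging of the residual appears in the $\nu$PI controller of Sohrabi et al. [5]. On equality constraints, (AVG) is a particular tuning of that controller combined with a scalar penalty. Our contribution is the choice of horizon, the complexity bound and its optimality. Centorrino et al. [16] relate PID rules to saddle-point flows. Dual momentum and extrapolation also appear in [10, 17], together with a moving primal proximal center. In [17], as in line 4 of Algorithm 1, the stored residual is corrected by the normal vector of the projection.

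**Polynomial preconditioning.** Chebyshev inner iterations give linear dependence on $K$ for affine constraints, both in nonconvex problems [6] and in strongly convex ones [18]. Song et al. [19] remove the inner loop in strongly convex decentralized optimization. With nonlinear constraints, the matrix inside the polynomial changes at every step, which is why (G3) is needed.

**Lower bounds from characteristic polynomials.** Root locations limit the rates of stationary first-order methods [20], and gain-margin theory gives a related derivation [21]. The delay length needed for feedback stabilization is studied in [22]. Kuruzov et al. [23] prove memory requirements for accelerated subspace methods in unconstrained convex optimization. Step 1 of Lemma 2 is the classical Bernstein–Walsh argument. We do not know an earlier version of the joint bound $Nd^2\theta$.

**Lyapunov functions.** The history term $M_t$ in Appendix C is a discrete form of Dafermos's energy for viscoelastic materials [14]. The cross term $X_t$ is related to the least-squares multiplier in Fletcher's augmented Lagrangian [15]. Here the pseudoinverse occurs only in the analysis.

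## B Proof of the Gain Estimates

We prove Lemma 3.

**Step 1: size of the gain.** Let $x=\sin\phi$ with $0\le\phi\le\pi/2$. Fejér's identity gives
$$q(x)=\frac4{k^2}\sum_{j=1}^{k-1}(k-j)\sin^2j\phi .$$
Thus $0\le q(x)\le\min\{1,Ck^2x^2\}$. If $kx\ge3/2$, the definition gives $q(x)\ge5/9$. Otherwise $k\phi\le3\pi/4$, so $\sin j\phi\ge cjx$ and $q(x)\ge ck^2x^2$. Consequently,
$$\psi(x):=\frac{q(x)}{x^2}\asymp\frac1{x^2+k^{-2}}\qquad(|x|\le1).\tag{5}$$
Since $p(s)=\psi(\sqrt s/(2S))/(100S^2)$ and $s\,p(s)\le1/25$, this proves (G1) and (G2).

**Step 2: variation of the gain.** We use the operator Bernstein inequality [13, Section 1.4]: a trigonometric polynomial $\varphi$ of degree $N$ satisfies
$$\|\varphi(A)-\varphi(A')\|\le CN\,\|\varphi\|_\infty\|A-A'\|$$
for all Hermitian matrices $A,A'$.

The polynomial $F(x)=(x^2+k^{-2})\psi(x)$ has degree $2d$ and is bounded by $C$ on $[-1,1]$. By its power series, $\arcsin$ is $2$-Lipschitz on Hermitian matrices of norm at most $1/2$. Applying the inequality to $F\circ\sin$ shows that $F$ is $Ck$-Lipschitz on these matrices.

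Let $B$ move along the segment to $B'$, and put
$$X=\frac1{2S}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad A=X+\frac{\mathrm i}kI.$$
Differentiating $F(X)=A\psi(X)A^*$ along the segment gives
$$A\dot\psi A^*=\dot F-\dot X\psi(X)A^*-A\psi(X)\dot X .$$
By (5), $\|A\psi(X)\|\le Ck$, so the right side has norm at most $Ck\|\dot X\|$. Using (5) again,
$$\dot\psi\preceq Ck\|\dot X\|\,(X^2+k^{-2}I)^{-1}\preceq Ck\|\dot X\|\,\psi(X).$$
Apply Grönwall's inequality to each quadratic form. The upper left block of $\psi(X)$ is $100S^2P(B)$, and $k/S\le2/\sigma$. This proves (G3). ∎

## C Proof of the Convergence Guarantee

We prove Theorem 4. The constant $c_0\le1$ is chosen last, and no constant $C$ depends on it. Put $\delta=\eta L\le c_0\gamma$. We repeatedly use $\gamma\ell\le1$ and $\gamma\kappa\le1$.

Write $\langle w,w'\rangle_t=w^\top P_tw'$, with norm $\|\cdot\|_t$. Define
$$\bar e_t=\sum_{j\ge0}\pi_je_{t-j},\qquad a_t=2e_t-\bar e_t,\qquad s_t=\eta e_t-h_t,$$
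$$g_t=\nabla_x\mathcal L(x_t,\mu_{t+1}),\qquad b_t=B_t^\top P_ta_t,\qquad v_t=g_t+b_t.$$
Algorithm 1 gives
$$\mu_{t+1}-\mu_t=P_ta_t,\qquad x_{t+1}=x_t-\eta v_t,$$
and $(\mu_{t+1},s_t)$ is a complementary pair. The energy is
$$N_t=\|g_t\|^2+\|e_t\|_t^2+M_t,\qquad M_t=\sum_{j\ge0}\pi_j\|e_t-e_{t-j}\|_t^2 .$$
By convexity, $\|e_t-\bar e_t\|_t^2\le M_t$. Hence $\|a_t\|_t$ and $\|\bar e_t\|_t$ are at most $\sqrt{2N_t}$, and (G1) gives $\|v_t\|\le2\sqrt{N_t}$.

**Induction hypothesis.** We show for every $t$ that
$$\operatorname{dist}(x_k,\mathcal F)\le\rho/4\quad\text{and}\quad N_k\le(28G)^2\qquad(0\le k\le t).\tag{6}$$
Since $x_0$ is feasible, $\mu_1=e_0=0$ and $N_0\le G^2$. This is the base case. Assume (6) at time $t$.

**Step 1: one-step estimates.** Every primal step up to $x_{t+1}$ has length at most $56\delta\rho\le\rho/4$. Thus the segment $[x_t,x_{t+1}]$ lies in $\mathcal U$. By (A1) and (G3),
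$$\|B_{t+1}-B_t\|\le56\delta\sigma,\qquad e^{-C\delta}P_t\preceq P_{t+1}\preceq e^{C\delta}P_t.\tag{7}$$

If $\mathcal I\ne\emptyset$, then $d=1$ and $\delta K\le c_0$. Whenever $N_k\le CG^2$, (G1) then gives
$$\eta\|e_k\|\le C\eta SG=C\delta K\sigma\rho\le\sigma\rho.\tag{8}$$
An inequality constraint with $\mu_{k+1,i}>0$ has $h_i(x_k)=\eta e_{k,i}$. Therefore $\mu_{k+1}$ is supported on $\mathcal A_0(x_k)$. This conclusion is trivial if $\mathcal I=\emptyset$.

Taking $k=t$ and using (A2) gives $\sigma\|\mu_{t+1}\|\le\|g_t\|+G\le29G$. So $\nabla_x\mathcal L(\cdot,\mu_{t+1})$ is $30L$-Lipschitz on $\mathcal U$. Put
$$u=e_{t+1}-e_t,\qquad\xi=(s_{t+1}-s_t)/\eta,\qquad Z=s_{t+1}^\top\mu_{t+1}/\eta\ge0.$$
The Lipschitz bounds and (G1) give
$$\|g_{t+1}-g_t-b_{t+1}\|\le C\delta\sqrt{N_t},\qquad\|u-\xi+B_tv_t\|_t\le C\delta\sqrt{N_t}.\tag{9}$$
Either $s_t=s_{t+1}=0$ or $P_t=P_{t+1}$. In both cases, complementarity gives
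$$\langle\xi,a_{t+1}\rangle_t=\frac{(s_{t+1}-s_t)^\top(\mu_{t+2}-\mu_{t+1})}\eta\le-Z.\tag{10}$$

Next, write
$$a_{t+1}=(2-\pi_0)e_{t+1}-\sum_{j\ge0}\pi_{j+1}e_{t-j}.$$
The sum has $\|\cdot\|_t$-norm at most $\sqrt{2N_t}$. By (9), $a_{t+1}=(2-\pi_0)\xi+w$ with $\|w\|_t\le C\sqrt{N_t}$. By (10), $\|a_{t+1}\|_t\le\|w\|_t$. It follows that $\|e_{t+1}\|_t$, $\|u\|_t$ and $\|b_{t+1}\|$ are at most $C\sqrt{N_t}$. Also,
$$\sum_j\pi_j\|e_{t+1}-e_{t+1-j}\|_t^2\le2\|u\|_t^2+2M_t.\tag{11}$$
Hence $N_{t+1}\le CN_t$. In particular, (8) and the support property also apply at $k=t+1$. Finally, (7) and (G1) give
$$\|b_{t+1}-B_t^\top P_ta_{t+1}\|\le C\delta\sqrt{N_t}.\tag{12}$$

**Step 2: a slowly varying right inverse.** The active set can change abruptly, so we average pseudoinverses over time. Let $T=\lfloor1/(112\delta)\rfloor$, and set $x_k=x_0$ for $k<0$. Let $B_j^{(k)}$ be $B_j$ with its rows outside $\mathcal A_{\rho/2}(x_k)$ set to zero. Define
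$$W_j=\frac1T\sum_{k=j-T+1}^j\big(B_j^{(k)}\big)^\dagger .$$
If $\mathcal I=\emptyset$, this is simply $B_j^\dagger$.

The points $x_{t+1-T},\dots,x_{t+1}$ lie within $\rho/2$ of one another. For these indices $k$ and for $j\in\{t,t+1\}$, we therefore have
$$\mathcal A_0(x_t)\cup\mathcal A_0(x_{t+1})\subseteq\mathcal A_{\rho/2}(x_k)\subseteq\mathcal A_\rho(x_j).$$
By (A2) and (G2), it follows that
$$W_j^\top B_j^\top\mu=\mu\quad\text{for }\mu\in\{\mu_{t+1},\mu_{t+2}\},\qquad\|W_jw\|\le\kappa\|w\|_j.\tag{13}$$

For matrices $A,\tilde A$ of full row rank,
$$\tilde A^\dagger-A^\dagger=\Big(\tilde A^\dagger(A-\tilde A)-(I-\tilde A^\dagger\tilde A)(A-\tilde A)^\top A^{\dagger\top}\Big)A^\dagger .$$
If their singular values are at least $\sigma$, the factor in parentheses has norm at most $2\|A-\tilde A\|/\sigma$. Apply this to the retained rows, using (7). When $\mathcal I\ne\emptyset$, shifting the window also exchanges one term, which changes the average by at most $2/(T\sigma)\le C\delta/\sigma$. In that case $\|w\|/\sigma\le\kappa\|w\|_t$. Thus in both cases
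$$\|(W_{t+1}-W_t)w\|\le C\delta\kappa\|w\|_t.\tag{14}$$

**Step 3: dissipation by memory.** Put
$$D=\|u\|_t^2+\sum_{j\ge0}(\pi_j-\pi_{j+1})\|e_t-e_{t-j}\|_t^2 .$$
By (4), $\|u\|_t^2+M_t\le\ell D$. Moreover,
$$\bar e_{t+1}-\bar e_t=\pi_0u+\sum_{j\ge0}(\pi_j-\pi_{j+1})(e_t-e_{t-j}).$$
The Cauchy–Schwarz inequality gives
$$\|\bar e_{t+1}-\bar e_t\|_t^2\le2\pi_0D\le4D/\ell,\qquad\|a_{t+1}-a_t\|_t^2\le12D.\tag{15}$$

We have $a_{t+1}=e_{t+1}+\sum_j\pi_j(e_{t+1}-e_{t+1-j})$. To each term, apply the identity
$$2\langle u,e_{t+1}-w\rangle_t=\|e_{t+1}-w\|_t^2-\|e_t-w\|_t^2+\|u\|_t^2 .$$
Use also
$$\sum_j\pi_j\|e_t-e_{t+1-j}\|_t^2=\pi_0\|u\|_t^2+M_t-(D-\|u\|_t^2).$$
By (7), changing from $\|\cdot\|_t$ to $\|\cdot\|_{t+1}$ costs at most $C\delta N_t$. Since $\pi_0\le1$, we obtain
$$2\langle u,a_{t+1}\rangle_t\ge\big(\|e_{t+1}\|_{t+1}^2+M_{t+1}\big)-\big(\|e_t\|_t^2+M_t\big)+D-C\delta N_t .$$
On the primal side, (9), (10), (12), (15) and (G1) give
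$$\begin{aligned}
\|g_{t+1}\|^2-\|g_t\|^2&\le2v_t^\top b_{t+1}+\|b_{t+1}-b_t\|^2-\|b_t\|^2+C\delta N_t\\
&\le-2\langle u,a_{t+1}\rangle_t-2Z+\tfrac{12}{25}D+C\delta N_t.
\end{aligned}$$
Combining the last two displays,
$$N_{t+1}-N_t\le-\tfrac12D-2Z+C\delta N_t.\tag{16}$$

**Step 4: control of the constraint residual.** Let $X_t=g_t^\top W_t\bar e_t$. Then
$$\begin{aligned}
X_{t+1}-X_t={}&(g_{t+1}-g_t)^\top W_{t+1}\bar e_{t+1}+g_t^\top(W_{t+1}-W_t)\bar e_{t+1}\\
&+g_t^\top W_t(\bar e_{t+1}-\bar e_t).
\end{aligned}$$
By (7), (9) and (13), the first term differs by at most $C\kappa\delta N_t$ from
$$\langle a_{t+1},\bar e_{t+1}\rangle_t=\|e_{t+1}\|_t^2-\|e_{t+1}-\bar e_{t+1}\|_t^2\ge\tfrac12\|e_t\|_t^2-3\ell D,$$
where we used (11). By (14), the second term has absolute value at most $C\kappa\delta N_t$. By (13) and (15), the third has absolute value at most $2\kappa\|g_t\|\sqrt{D/\ell}$. Multiplying by $\gamma=\ell/\kappa^2$ yields
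$$\gamma(X_{t+1}-X_t)\ge\tfrac\gamma2\|e_t\|_t^2-3D-2\|g_t\|\sqrt{\gamma D}-C\delta N_t.\tag{17}$$

**Step 5: control of the gradient.** Let $Y_t=\mathcal L(x_t,\mu_{t+1})/\eta$. Change the primal argument first and the multiplier second. This gives
$$Y_{t+1}-Y_t\le-g_t^\top v_t+15\delta\|v_t\|^2+\langle e_{t+1},a_{t+1}\rangle_{t+1}+Z.$$
Each of $\|b_t\|^2$, $\|e_{t+1}\|_t^2$ and $\|a_{t+1}\|_t^2$ is at most $C(\|e_t\|_t^2+\ell D)$. Therefore
$$\gamma(Y_{t+1}-Y_t)\le-\tfrac\gamma2\|g_t\|^2+C\big(\gamma\|e_t\|_t^2+D\big)+Z+C\delta N_t.\tag{18}$$

**Step 6: descent.** Let $\alpha$ be a small absolute constant, put $\beta=\alpha^{3/2}$, and define
$$\Phi_t=N_t-\alpha\gamma X_t+\beta\gamma Y_t.$$
Combine (16)–(18), using $2\alpha\|g_t\|\sqrt{\gamma D}\le D/8+8\alpha^2\gamma\|g_t\|^2$. The coefficient of $Z$ is negative, so
$$\begin{aligned}
\Phi_{t+1}-\Phi_t\le{}&-\big(\tfrac38-3\alpha-C\beta\big)D-\big(\tfrac\alpha2-C\beta\big)\gamma\|e_t\|_t^2\\
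&-\big(\tfrac\beta2-8\alpha^2\big)\gamma\|g_t\|^2+C\delta N_t .
\end{aligned}$$
For small $\alpha$, each of the three coefficients in parentheses is at least $\beta/4$. Also $D\ge M_t/\ell\ge\gamma M_t$. Choosing $c_0$ small after $\alpha$ gives
$$\Phi_{t+1}\le\Phi_t-\frac{\beta\gamma}8N_t.\tag{19}$$

**Step 7: closing the induction.** By complementarity,
$$V_j:=\Phi_j-\beta\gamma f(x_j)/\eta=N_j-\alpha\gamma X_j+\beta\gamma\,\mu_{j+1}^\top e_j .$$
For $j\in\{t,t+1\}$, (13) gives $|X_j|\le2\kappa N_j$ and
$$|\mu_{j+1}^\top e_j|=|(g_j-\nabla f(x_j))^\top W_je_j|\le\kappa(\sqrt{N_j}+G)\sqrt{N_j}.$$
For small $\alpha$, it follows that
$$|V_j-N_j|\le\tfrac12N_j+G^2.\tag{20}$$
Furthermore,
$$|f(x_{t+1})-f(x_t)|/\eta\le2G\sqrt{N_t}\le N_t/16+16G^2.$$
By (19) and (20),
$$V_{t+1}\le V_t-\frac{\beta\gamma}{16}N_t+16\beta\gamma G^2\le\Big(1-\frac{\beta\gamma}{24}\Big)V_t+\frac{\beta\gamma}{24}\cdot385G^2 .$$
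The same inequality holds at all earlier times, and $V_0=N_0\le G^2$. Hence $V_{t+1}\le385G^2$, and (20) gives $N_{t+1}\le772G^2\le(28G)^2$.

It remains to locate $x_{t+1}$. If $\mathcal I\ne\emptyset$, then $\|[h_{t+1}]_+\|\le\eta\|e_{t+1}\|\le\sigma\rho$ by (8), so $x_{t+1}\in\mathcal F$.

If $\mathcal I=\emptyset$, then (13) gives $\|B_{t+1}^\dagger h_{t+1}\|\le28\eta\kappa G\le\rho/8$. Consider the map
$$y\mapsto y-B_{t+1}^\dagger h(x_{t+1}+y)$$
on the ball of radius $\rho/4$ in the range of $B_{t+1}^\top$. All points $x_{t+1}+y$ lie in $\mathcal U$. By (A1), the map is $\frac14$-Lipschitz, so it sends the ball into itself. At its fixed point, $x_{t+1}+y$ is feasible, because $B_{t+1}$ has full row rank. Thus $\operatorname{dist}(x_{t+1},\mathcal F)\le\rho/4$, and (6) holds at time $t+1$.

**Conclusion.** The bounds on $x_t$ and $\mu_t$ now follow from (6) and Step 1. Sum (19), and use $V_0\le G^2$, $V_j\ge-G^2$ and (A3). This gives
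$$\frac{\beta\gamma}8\sum_{t\ge0}N_t\le2G^2+\frac{\beta\gamma\Delta}\eta .$$
Since $G^2\le L\Delta\le\gamma\Delta/\eta$, we obtain $\sum_tN_t\le C\Delta/\eta$. Finally, the pair $(\mu_{t+1},s_t)$ and (G1) show that
$$\operatorname{res}(x_t)\le\max\{\|g_t\|,\ \delta\|e_t\|/S\}\le C\sqrt{N_t}.$$
This proves the theorem. ∎
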